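# Asymptotically Optimal Local Discrimination between Multipartite Pure Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of one out of finitely many pure states of a finite quantum system from $n$ copies, when the system is divided among a fixed number of parties who are confined to local operations and classical communication (LOCC). As our main result we prove that LOCC tests attain the generalized quantum Chernoff distance for every such set of states. If each state is entangled across every bipartition of the parties, then for all large $n$ LOCC reproduces the statistics of any joint measurement exactly, and hence attains the minimal error probability. This can fail without entanglement: for four product states of three qubits, the LOCC error exceeds the unrestricted minimum by a factor of order at least $n^{1/6}$.

**Keywords:** multiple quantum state discrimination, generalized quantum Chernoff distance, LOCC, error exponents, state merging.

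## 1 Introduction

How reliably a quantum state can be identified depends both on the number of available copies and on the measurements that can be performed. If all measurements are admitted, the error in deciding between two states decays exponentially at a rate given by the quantum Chernoff distance [1], [15]. For $r>2$ states, Nussbaum and Szkoła [16] showed that the rate cannot exceed the smallest pairwise distance, and they attained this bound for pure states by a Gram–Schmidt construction. Li [11] proved attainability for all states in finite dimension. Cheng and Liu [3] extended it to infinite dimension through a dimension-free bound by pairwise errors, for which Lee and Lami [10] found the optimal universal constant. All these tests act on the system as a whole. They are in general unavailable when the system is shared by distant parties who can exchange only classical messages.

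For mixed states the restriction to LOCC can lower the error exponent [13], [4]. For two pure states it costs nothing, as shown by Walgate, Short, Hardy and Vedral [19] in the orthogonal case and by Virmani, Sacchi, Plenio and Markham [18] in general. For three or more pure states LOCC can be strictly suboptimal at a given number of copies, even if the states are products, see [17], [2], [6]. To our knowledge the optimal LOCC exponent of a general set of pure states has not been determined.

Our main result is that this exponent always equals the generalized quantum Chernoff distance. Thus the theorem of [16] holds for any division of the system among any number of parties. The tests process only a bounded number of copies jointly, and all further copies are measured one at a time. We also examine the loss below the exponential scale. It can grow like a power of $n$. On the other hand, for states that are entangled across every bipartition it is exactly zero once $n$ is large enough. This gives a many-copy extension of [18] to any finite number of such states, and the argument also covers certain mixed states of small rank.

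The exact result rests on a protocol which transfers a highly entangled subspace to a single party without error and without auxiliary entanglement. Its random maps and second moment estimates are modelled on the approximate state merging of Horodecki, Oppenheim and Winter [8]; for exact merging see [20]. The closest result known to us is that of Lim [12], who proved that $k$ orthogonal maximally entangled states of two parties are perfectly distinguishable by two-way LOCC when the dimension exceeds a polynomial in $k$. One-way communication does not suffice for this [14]. We need a statement for any number of parties and for states that are not maximally entangled.

## 2 Notation and the Main Results

Let $\mathcal H=\mathcal H_1\otimes\dots\otimes\mathcal H_m$ be finite-dimensional, with $m\ge2$. Let $\Sigma=\{\rho_i\}_{i=1}^r$, $r\ge 2$, be a set of different density operators on $\mathcal H$ with prior probabilities $p_i>0$. A test for $n$ copies is a POVM $E^{(n)}=\{E_i^{(n)}\}_{i=1}^r$ on $\mathcal H^{\otimes n}$. Its averaged error probability is
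$$\mathrm{Err}(E^{(n)})=\sum_{i=1}^r p_i\,\mathrm{tr}\,[\rho_i^{\otimes n}(\mathbf 1-E_i^{(n)})].$$

Party $l$ initially holds $\mathcal H_l^{\otimes n}$. An *instrument* is a finite family of linear maps $L_x$ with $\sum_xL_x^*L_x=\mathbf 1$. An *LOCC protocol* is a finite rooted tree. At each inner node one party applies an instrument to its own space and announces the outcome $x$, which selects the next node. We call this a *round*. Attaching a decision to each leaf gives an *LOCC test*. Private randomness and unannounced outcomes yield no further tests, since they may be announced and then ignored. We write $\mathrm{Err}^*_n$ for the infimum of the error over all tests and $\mathrm{Err}^{\rm LOCC}_n$ for the infimum over LOCC tests.

The generalized quantum Chernoff distance is
$$\xi_{QCB}(\Sigma):=\min_{i\ne j}\Big(-\log\inf_{0\le s\le1}\mathrm{tr}\,[\rho_i^{1-s}\rho_j^s]\Big).$$
For pure states $\rho_i=|v_i\rangle\langle v_i|$ it equals $-\log F$, where
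$$F:=\max_{i\neq j}|\langle v_i|v_j\rangle|^2<1$$
and $-\log0=\infty$. In this case
$$\tfrac12\,(\min_i p_i)\,F^n\le \mathrm{Err}^*_n\le4(r-1)F^n. \tag{1}$$
The first inequality follows from Helstrom's formula for the closest pair, and the second is contained in Theorem 3.1 of [3].

We begin with a limitation of local tests.

**Theorem 1.** *Let $u_0,u_1\in\mathbb C^2$ be unit vectors with $0<\langle u_0|u_1\rangle<1$. Let three parties share one of the four equiprobable states $u_i\otimes u_j\otimes u_k$ with $i+j+k$ even. Then there is a $c>0$ such that for all sufficiently large $n$*
$$\mathrm{Err}_n^{\rm LOCC}\ge c\,n^{1/6}\,\mathrm{Err}^*_n .$$

Our main theorem shows that the loss is never more than polynomial.

**Theorem 2.** *Let $\Sigma$ be any set of $r$ different pure states on $\mathcal H$. There are an integer $N$ and LOCC tests $E^{(n)}$, $n\ge N+r-1$, independent of the prior, with*
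$$\mathrm{Err}(E^{(n)})\le\sum_{t=0}^{r-2}\binom{n-N}{t}F^{\,n-N-t}. \tag{2}$$
*Consequently*
$$\lim_{n\to\infty}-\frac1n\log \mathrm{Err}(E^{(n)})=\xi_{QCB}(\Sigma).$$
*Apart from the first $N$, the copies are measured one at a time. For $m=2$ the tests can be chosen with $\mathrm{Err}(E^{(n)})\le 2F^{n-N}$.*

By (1) and the last assertion, the divergence in Theorem 1 requires at least three parties.

To state the exact result we admit mixed states. Let $P_i$ be the support projector of $\rho_i$ and put $\pi_i:=P_i/\mathrm{tr}\,P_i$. A subscript $I\subset\{1,\dots,m\}$ denotes the marginal on the parties in $I$. Define
$$k:=\max_i\mathrm{tr}\,P_i,\qquad \kappa:=\max_{i\ne j}\|P_iP_j\|,\qquad \theta:=\max_i\ \max_{\emptyset\neq I\subsetneq\{1,\dots,m\}}\mathrm{tr}\,[\pi_{i,I}^2].$$

**Theorem 3.** *There is a constant $c_m>0$, depending only on $m$, with the following property. Assume $\kappa<1$ and $\theta k^{c_m}<1$, and let $n$ be so large that*
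$$2(r-1)\kappa^n\le1,\qquad 4r^{c_m}(\theta k^{c_m})^n\le1. \tag{3}$$
*Then for every POVM on $\mathcal H^{\otimes n}$ with finitely many outcomes there is an LOCC measurement of $2m-1$ rounds that has exactly the same outcome distribution under each $\rho_i^{\otimes n}$. In particular*
$$\mathrm{Err}_n^{\rm LOCC}=\mathrm{Err}_n^*$$
*for every prior.*

For pure states $k=1$ and $\kappa=\sqrt F<1$. The hypothesis then says precisely that each $v_i$ is entangled across every bipartition. This holds for almost every $\Sigma$ if all $\dim\mathcal H_l\ge2$, and by Theorem 1 it cannot simply be omitted. For mixed states satisfying the hypothesis, Theorem 3 and Li's theorem [11] show that the optimal LOCC exponent is again $\xi_{QCB}(\Sigma)$.

Our value of $c_m$ is very large, and we do not determine the best power of $n$ in Theorems 1 and 2.

## 3 A Lower Bound on the Error of Local Tests

In this section we prove Theorem 1. As in [2] and [5], we stop the protocol at suitably chosen intermediate nodes. We follow the overlap between the vectors indexed by $000$ and $111$ down the tree, and show that a test with a very small error cannot account for all of it.

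*Proof (Theorem 1).* Put $g:=\langle u_0|u_1\rangle^n$, so that $F^n=g^4$. Fix an LOCC test and define $K$ by $24\,\mathrm{Err}(E^{(n)})=Kg^4$.

1\. At each node the accumulated operator has the form $L_A\otimes L_B\otimes L_C$. Set
$$a_i:=\|L_Au_i^{\otimes n}\|^2,\qquad \alpha:=\langle L_Au_0^{\otimes n}|L_Au_1^{\otimes n}\rangle,$$
and define $b_j,\beta$ and $c_k,\gamma$ in the same way for the other two parties. For a binary word $w=ijk$ let $Q_w:=a_ib_jc_k$. Put
$$S:=\sum_{w\text{ even}}Q_w,\qquad O:=\sum_{w\text{ odd}}Q_w,\qquad M:=\alpha\beta\gamma,\qquad e:=S-\max_{w\text{ even}}Q_w .$$
The value of $Q_w$, $S$, $O$ or $M$ at an inner node is the sum of its values at the children. At the root $S=O=4$ and $M=g^3$. Moreover,
$$|M|^2\le a_0a_1b_0b_1c_0c_1. \tag{4}$$

For each of the six pairs of even words let $G_{ww'}$ be the inner product of the two unnormalized state vectors at the node. With $0/0:=0$, define
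$$\Phi_{ww'}:=\frac{|G_{ww'}|^2}{Q_w+Q_{w'}},\qquad \Phi:=\sum_{\{w,w'\}}\Phi_{ww'} .$$
By the Cauchy–Schwarz inequality, each $\Phi_{ww'}$ is at most the sum of its values at the children. Let $\Delta\ge0$ denote the sum of $\Phi$ over the children minus its value at the node. We have $\Phi_{ww'}\le\min(Q_w,Q_{w'})\le e$, and the sum of $e$ over the leaves is at most $4\,\mathrm{Err}(E^{(n)})$. Hence
$$\sum_{\rm leaves}e\le \frac{Kg^4}6,\qquad \sum_{\mathcal N}\Phi\le Kg^4 \tag{5}$$
for every set $\mathcal N$ of nodes none of which descends from another. Taking the root shows $K\ge3$.

For an even word $w$, the product of $|G_{ww'}|^2$ over the other three even words is $Q_w^2|M|^4$. If $Q_w$ is one of the two largest even weights, the product of the three denominators $Q_w+Q_{w'}$ is at most $4Q_w^2S$. For these two words we obtain
$$|M|^4\le4S\prod_{w'\ne w}\Phi_{ww'}\le 4S\Phi^3. \tag{6}$$
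If $M=0$ this is trivial, and otherwise all weights are positive by (4).

2\. Let $\lambda:=1/(256K^2)$. Call a node *degenerate* if at least two of the six numbers $\Phi_{ww'}$ are at most $\lambda g^4S$. At a nondegenerate node $M\neq0$, because the vanishing of $\alpha$, $\beta$ or $\gamma$ makes four of these numbers zero.

Prune the tree at the first degenerate node on each path. The terminal nodes of the pruned tree are degenerate nodes or nondegenerate leaves, and
$$g^3\le\sum_{\rm terminal}|M|. \tag{7}$$
Only one pair avoids both words of largest weight. At a degenerate node the first inequality in (6) therefore gives
$$|M|^4\le4S\cdot\lambda g^4S\cdot(\Phi/2)^2.$$
By (5) and the Cauchy–Schwarz inequality, the degenerate terminal nodes contribute at most $\lambda^{1/4}g\,(4Kg^4)^{1/2}=g^3/2$ to (7).

3\. Consider an inner node of the pruned tree. By symmetry we may suppose that the first party acts. Put
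$$\ell_0:=a_0c_0+a_1c_1,\qquad \ell_1:=a_0c_1+a_1c_0 .$$
The two pairs whose words agree in the second letter contribute $b_t|\alpha\gamma|^2/\ell_t$, $t=0,1$, to $\Phi$. The node is nondegenerate, so after interchanging the second and third parties if necessary, both contributions exceed $\lambda g^4S$.

For a child $x$ with $M_x\neq0$ write $z_x:=M_x/M=\alpha_x/\alpha$ and $y_{t,x}:=\ell_{t,x}/\ell_t$. Comparing each contribution with its sum over the children yields
$$\sum_x\frac{|z_x|^2}{y_{t,x}}\le1+\frac{\Delta}{\lambda g^4S},\qquad t=0,1.$$
Since $O=b_1\ell_0+b_0\ell_1$, the ratio $O_x/O$ is a convex combination of $y_{0,x}$ and $y_{1,x}$, with coefficients independent of $x$. Convexity of $y\mapsto1/y$ gives
$$\sum_x\frac{|M_x|^2}{O_x}\le\frac{|M|^2}{O}\exp\Big(\frac\Delta{\lambda g^4S}\Big).$$

For a terminal node let $U$ be the sum of $\Delta/(\lambda g^4S)$ over its strict ancestors. Iterating the last inequality gives the first bound below. The second follows from the additivity of $S$ and (5):
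$$\sum_{\rm terminal}\exp(-U)\frac{|M|^2}O\le\frac{g^6}4,\qquad \sum_{\rm terminal}SU=\sum_{\rm inner}\frac{\Delta}{\lambda g^4}\le256K^3. \tag{8}$$

4\. Put $h:=\frac12\log(1/g)$. We cover the nondegenerate terminal nodes by three classes.

The nodes with $U>h$ have total $S$ at most $256K^3/h$. By (5), (6) and Hölder's inequality, they contribute at most $(1024K^6/h)^{1/4}g^3$ to (7).

The nodes with $U\le h$ and $O\le gS$ have total $O$ at most $4g$. By (8) and the Cauchy–Schwarz inequality, they contribute at most $(\exp(h)\,g^7)^{1/2}=g^{1/4}g^3$.

At a node with $O>gS$ choose an odd word $w$ with $Q_w\ge O/4$. The weights of its three even neighbours have product $Q_wa_0a_1b_0b_1c_0c_1$, and this product is at most $Se^2$. By (4), $|M|^2\le4e^2/g$. These nodes are leaves of the original tree, so by (5) they contribute at most $Kg^{1/2}g^3$.

Altogether,
$$\frac12\le\Big(\frac{1024K^6}h\Big)^{1/4}+g^{1/4}+Kg^{1/2}.$$
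For large $n$ we have $g^{1/4}+h^{1/6}g^{1/2}\le1/4$. Then either $K>h^{1/6}$ or $1024K^6/h\ge1/256$, and in both cases $K\ge h^{1/6}/8$. Since $h$ is proportional to $n$ and $\mathrm{Err}^*_n\le12g^4$ by (1), the theorem follows. $\square$

## 4 Asymptotically Optimal Local Discrimination of Pure States

The tests for Theorem 2 have two stages. The first uses a fixed number of copies to discard hypotheses without error. The surviving states turn out to have a structure that lets the parties imitate, on a single copy, the projection onto any one of them. The second stage uses this to check the survivors in turn.

The first lemma is known, see [7] and [9]. We include its short proof.

**Lemma 1.** *Let $w_1,\dots,w_t$, $t\ge 2$, be unit vectors with $|\langle w_i|w_j\rangle|\le1/(t-1)$ for $i\ne j$. There is a POVM each of whose outcomes has positive probability for at most two of the $w_i$.*

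*Proof.* Let $G$ be the Gram matrix. For $i<j$ consider the positive matrix with entries $|G_{ij}|$ at $(i,i)$ and $(j,j)$, entries $G_{ij}$ and $G_{ji}$ at $(i,j)$ and $(j,i)$, and zeros elsewhere. Subtracting all these matrices from $G$ leaves a nonnegative diagonal matrix. Hence $G=Y^*Y$ for a matrix $Y$ with at most two nonzero entries in each row. Some isometry on the span of the $w_i$ maps them to the columns of $Y$. Apply it and measure in the standard basis. $\square$

Associate with $0\neq v\in\mathcal H$ the polynomial
$$P_v(z_1,\dots,z_m):=(z_1\otimes\dots\otimes z_m)(v),\qquad z_l\in\mathcal H_l^* .$$
It is homogeneous of degree one in each $z_l$, so each of its divisors is homogeneous of degree zero or one in each $z_l$. Its irreducible factors therefore involve disjoint sets of parties, and they correspond to a tensor factorization of $v$. We call them the *factors* of $v$ and identify proportional factors. Let $f_l(v)$ be the factor that involves party $l$. For $z=(z_j)_{j\ne l}$ let $v(z)\in\mathcal H_l$ be the contraction of $v$ with the $z_j$.

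**Lemma 2.** *If $f_l(v)=f_l(w)$, then $v(z)$ and $w(z)$ are linearly dependent for every $z$. Otherwise they are linearly independent outside the zero set of a nonzero polynomial that is homogeneous in each $z_j$.*

*Proof.* In the first case both vectors are multiples of the contraction of the common factor. For the second assertion, suppose that all $2\times2$ minors of $(v(z),w(z))$ vanish identically. Then
$$P_v(x,z)P_w(y,z)=P_v(y,z)P_w(x,z)\qquad\text{for all }x,y\in\mathcal H_l^*\text{ and all }z .$$
The irreducible factor of $P_v(x,z)$ involving $x$ divides the right hand side. It cannot divide $P_v(y,z)$, which does not involve $x$. So it divides $P_w(x,z)$, which means $f_l(v)=f_l(w)$. $\square$

We also use the theorem of [19]: any two orthogonal pure states of any number of parties can be distinguished with certainty by LOCC from one copy.

*Proof (Theorem 2).*

1\. Fix a party $l$ and divide the indices $i$ into classes according to $f_l(v_i)$. We determine the class of the true state up to two possibilities, without error. If there is only one class, nothing has to be done.

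Otherwise choose an orthonormal basis of each $\mathcal H_j$, $j\ne l$, such that $v_i(z)$ and $v_{i'}(z)$ are linearly independent whenever $i,i'$ lie in different classes and $z$ is a tuple of basis functionals. By Lemma 2, independent Haar distributed bases have this property almost surely. In particular all these vectors $v_i(z)$ are nonzero. There are finitely many of them, so the normalized overlaps between different classes are bounded in modulus by some $\sigma<1$.

Choose $N_l\ge1$ with $(r-1)\sigma^{N_l}\le1$. The parties $j\ne l$ measure $N_l$ copies in these bases and announce the outcomes. Party $l$ is left with a pure state that depends only on the outcomes and the class. For different classes these states have overlaps at most $\sigma^{N_l}$ in modulus. The measurement of Lemma 1 now leaves at most two possible classes.

Do this for every $l$ on fresh copies, using $N:=\sum_lN_l$ copies in total. Let $J$ be the set of indices compatible with all the results. It contains the true index with probability one, and for each $l$ the factor $f_l(v_i)$ takes at most two values on $J$.

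2\. Form a graph whose vertices are the factors of the states $v_i$, $i\in J$. Join two different factors if they have a party $l$ in common. They are then the two values of $f_l$ on $J$, so each $v_i$, $i\in J$, has exactly one of them as a factor. It follows that, within a connected component, the presence or absence of one vertex among the factors of $v_i$ determines that of all the others.

The sets $C$ of parties covered by the components form a partition of $\{1,\dots,m\}$. Hence, up to phases,
$$v_i=\bigotimes_Cv_{i,C},\qquad i\in J, \tag{9}$$
where for each $C$ the unit vector $v_{i,C}$ takes at most two values as $i$ runs through $J$.

3\. For $j\in J$ we construct a one-copy LOCC test that accepts $v_i$ with probability exactly $|\langle v_j|v_i\rangle|^2$, for every $i\in J$.

A group $C$ with only one value always accepts. For any other group let $\chi:=v_{j,C}$, and let $\chi^\perp$ be a unit vector orthogonal to $\chi$ in the span of the two values. By [19], the parties in $C$ have an LOCC test whose accepting operator $\Omega$ satisfies $\Omega\chi=\chi$ and $\Omega\chi^\perp=0$. Thus
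$$\langle v_{i,C}|\Omega|v_{i,C}\rangle=|\langle v_{j,C}|v_{i,C}\rangle|^2,\qquad i\in J.$$
Accept if all groups accept. By (9) the acceptance probability is as claimed.

4\. Order $J$ and take its first element as the current candidate. On each of the remaining $n-N$ copies perform the test of step 3 for the current candidate. After a rejection pass to the next element of $J$. At the end output the current candidate.

The true index is never rejected, and at most $r-1$ indices precede it. An error therefore implies that all $n-N$ tests concerned false candidates and that at most $r-2$ of them rejected. A false candidate is accepted with conditional probability at most $F$. Summing over the positions of the rejections gives (2). The value of the exponent follows from (2) and the lower bound in (1).

5\. Let $m=2$. If $|J|\le2$, an error admits no rejection, so its probability is at most $F^{n-N}$.

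If $|J|\ge3$, then (9) has two groups with two values each, and $J$ consists of three or four of the four combinations. Some two states in $J$ then differ only at the first party, and some two only at the second. Both local squared overlaps are therefore at most $F$. Each party applies step 4 separately to its own two candidates, and the total error is at most $2F^{n-N}$. $\square$

## 5 Exactly Optimal Local Discrimination of Entangled States

We deduce Theorem 3 from the following statement about a single copy.

**Proposition 1.** *For each $m\ge2$ there is a constant $c_m>0$ with the following property. Let $V$ be a subspace of dimension $q\ge2$ of a finite-dimensional space $\mathcal K_1\otimes\dots\otimes\mathcal K_m$. Suppose that its normalized projector $\pi$ satisfies $\mathrm{tr}\,[\pi_I^2]\le q^{-c_m}$ for all $\emptyset\ne I\subsetneq\{1,\dots,m\}$. Then there is an LOCC protocol of $2m-2$ rounds such that, at every leaf, parties $1,\dots,m-1$ have one-dimensional spaces and the accumulated operator restricted to $V$ is a multiple of an isometry.*

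Random local maps achieve this approximately. Lemma 3 below replaces each of them by an instrument that is exact for every outcome.

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. A *Gaussian map* $\Gamma:A\to\mathbb C^N$ is a matrix with independent standard complex Gaussian entries, multiplied by $N^{-1/2}$. Let $W:=\Gamma^*\Gamma$, and let $\Lambda$ denote the swap of two tensor factors. Wick's formula gives
$$\mathbb E\,W=\mathbf 1,\qquad \mathbb E\,[W\otimes W]=\mathbf 1+\Lambda/N. \tag{10}$$
Consequently, for any operator $X$ on $A$ and any vector $\Phi$ in a tensor product containing $A$,
$$\mathbb E\,|\mathrm{tr}\,[X(W-\mathbf 1)]|^2=\|X\|_2^2/N,\qquad \mathbb E\|\Gamma\Phi\|^2=\|\Phi\|^2,\qquad \mathbb E\|\Gamma\Phi\|^4\le2\|\Phi\|^4. \tag{11}$$

Let $R:=\mathbb C^q$ be a reference system. Call a unit vector $\Psi\in R\otimes A\otimes B$ *balanced* if its marginal on $R$ is $\mathbf 1/q$. For Hermitian $h$ on $R$ define the Hermitian operator
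$$T_\Psi(h):=\mathrm{tr}_{RB}\big[(h\otimes\mathbf 1)|\Psi\rangle\langle\Psi|\big]$$
on $A$. For every linear map $L$ on $A$ we have $\langle L\Psi|h|L\Psi\rangle=\mathrm{tr}\,[T_\Psi(h)L^*L]$.

**Lemma 3.** *Let $\Psi\in R\otimes A\otimes B$ be balanced, let $0<\varepsilon\le1/(100q^2)$, and put $\gamma:=\varepsilon^{30}$. Let $\Gamma:A\to\mathbb C^N$ be a Gaussian map and $f\ge0$ a $1$-Lipschitz function on $R\otimes\mathbb C^N\otimes B$. Assume that*

(a) $\|T_\Psi(h)\|_2\le\gamma\sqrt N\,\|T_\Psi(h)\|_1$ *for all Hermitian $h$,*

(b) $\mathbb E f(\Gamma\Psi)\le\gamma$.

*Then there is an instrument $L_x:A\to\mathbb C^N$ such that every $L_x\Psi$ is a positive multiple of a balanced vector $\Psi_x$ with $f(\Psi_x)\le\varepsilon$.*

*Proof.*

1\. The real space $\mathcal T:=\{T_\Psi(h):\mathrm{tr}\,h=0\}$ has dimension $K<q^2$. Let $\mathcal Z$ be its orthogonal complement among the Hermitian operators on $A$. A nonzero vector $L\Psi$ is a multiple of a balanced vector if and only if $L^*L\in\mathcal Z$. In particular $\mathbf 1\in\mathcal Z$.

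Call $L:A\to\mathbb C^N$ *admissible* if $L\Psi\neq0$, $L^*L\in\mathcal Z$ and $f(L\Psi/\|L\Psi\|)\le\varepsilon$. The finite sums of operators $L^*L$ with admissible $L$, including the empty sum, form a convex cone $\mathcal C\subset\mathcal Z$. We have to show that $\mathbf 1\in\mathcal C$.

Suppose this is false. By separation in finite dimension, there is a nonzero linear functional $\varphi$ on $\mathcal Z$ with $\varphi\le0$ on $\mathcal C$ and $\varphi(\mathbf 1)\ge0$. Normalize it to have norm one with respect to the operator norm. By the Hahn–Banach theorem, $\varphi=\mathrm{tr}\,[Y\,\cdot\,]$ for a Hermitian $Y$ with $\|Y\|_1=1$.

Choose $Z\in\mathcal Z$ with $\|Z\|=\varphi(Z)=1$, and put
$$\eta:=\varepsilon^5,\qquad\tau:=\varepsilon^{15},\qquad X_0:=(\mathbf 1+\eta Z)^{1/2}.$$
Then $X_0^2\in\mathcal Z$, $\mathrm{tr}\,[YX_0^2]\ge\eta$, $\|X_0-\mathbf 1\|\le\eta$ and $\|X_0\|^2\le2$.

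Auerbach's lemma and the Hahn–Banach theorem provide a basis $T_1,\dots,T_K$ of $\mathcal T$ and Hermitian operators $X_1,\dots,X_K$ with
$$\|T_a\|_1=\|X_b\|=1,\qquad \mathrm{tr}\,[T_aX_b]=\delta_{ab}.$$
For $t\in[-\tau,\tau]^K$ define
$$L_t:=\Gamma\Big(X_0+\sum_{b=1}^Kt_bX_b\Big).$$

2\. Let $\mathcal G$ be the event on which the following four conditions hold:

(i) $\sum_{a=1}^K\sum_{b,c=0}^K|\mathrm{tr}\,[T_aX_b(W-\mathbf 1)X_c]|\le\tau$,

(ii) $f(\Gamma\Psi)\le\varepsilon^2$ and $\big|\|\Gamma\Psi\|-1\big|\le\varepsilon^2$,

(iii) $\|\Gamma(X_0-\mathbf 1)\Psi\|\le\varepsilon^2$,

(iv) $\tau\sum_{b=1}^K\|\Gamma X_b\Psi\|\le\varepsilon^2$.

By (a) and (11), each of the at most $q^6$ terms in (i) has mean at most $2\gamma$. Taking $h=\mathbf 1$ in (a) gives $\mathbb E\,|\|\Gamma\Psi\|^2-1|\le\gamma$. We apply Markov's inequality, using (b) for (ii) and the fourth moment for (iii). This yields
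$$\Pr(\mathcal G^c)\le\frac{2\gamma q^6}\tau+\frac{2\gamma}{\varepsilon^2}+\frac{2\eta^4}{\varepsilon^8}+\frac{\tau q^2}{\varepsilon^2}\le5\varepsilon^{12}.$$

3\. On $\mathcal G$ some $L_t$ is admissible. Indeed, since $\mathrm{tr}\,[T_aX_0^2]=0$, expanding the product and using (i) gives
$$\mathrm{tr}\,[T_aL_t^*L_t]=2t_a+e_a(t),\qquad |e_a(t)|\le\tau+2\eta K\tau+K^2\tau^2\le2\tau,$$
with real continuous functions $e_a$. By Brouwer's theorem the map $t\mapsto-e(t)/2$ has a fixed point in $[-\tau,\tau]^K$. At this point $L_t^*L_t\in\mathcal Z$.

By (iii) and (iv), $\|L_t\Psi-\Gamma\Psi\|\le2\varepsilon^2$. By (ii), the vector $L_t\Psi$ is therefore nonzero, and its normalization lies within $5\varepsilon^2$ of $\Gamma\Psi$. The value of $f$ there is at most $6\varepsilon^2\le\varepsilon$.

4\. Put $\zeta_{bc}:=\mathrm{tr}\,[YX_bWX_c]$ for $0\le b,c\le K$. Since $\varphi\le0$ on $\mathcal C$, step 3 shows that on $\mathcal G$
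$$\zeta_{00}-\tau\sum_{(b,c)\ne(0,0)}|\zeta_{bc}|\le0. \tag{12}$$
On the other hand $\mathbb E\zeta_{00}\ge\eta$, and (10) gives $\mathbb E|\zeta_{bc}|^2\le2\|X_cYX_b\|_1^2\le9$. By the Cauchy–Schwarz inequality, the integral of the left hand side of (12) over $\mathcal G$ is at least
$$\eta-3\Pr(\mathcal G^c)^{1/2}-3\tau q^4\ge\varepsilon^5-7\varepsilon^6-\varepsilon^{13}>0 .$$
This contradicts (12). $\square$

In the proof of the proposition, parties $2,\dots,m$ first reduce their spaces to dimensions that decrease rapidly from one party to the next. For them (a) holds simply because $N$ is large. Parties $1,\dots,m-1$ then measure in turn. The choice of dimensions ensures that the remaining parties are almost uncorrelated with $R$ at each of these measurements, and this yields (a) with $N=1$.

*Proof (Proposition 1).*

1\. Define
$$\varepsilon_{2m-2}:=\frac1{100mq^2},\qquad\varepsilon_{s-1}:=\varepsilon_s^{31},\qquad M:=\lceil4m/\varepsilon_0^2\rceil .$$
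Put $D_m:=1$, and for $l=m,\dots,2$ put
$$N_l:=MqD_l,\qquad D_{l-1}:=N_lD_l .$$
Then $D_l=N_{l+1}\cdots N_m$ and $MqD_1=(Mq)^{2^{m-1}}$. Since $q\ge2$, we can choose $c_m$, depending only on $m$, such that
$$q^{-c_m}\le(2^mMqD_1)^{-1}. \tag{13}$$
Enlarging $\mathcal K_1$ if necessary, we assume $\dim\mathcal K_1\ge qD_1$. Let $\{w_j\}$ be an orthonormal basis of $V$ and set
$$\Psi:=q^{-1/2}\sum_{j=1}^q|j\rangle\otimes w_j .$$

In round $s<m$, party $s+1$ will map its space into $\mathbb C^{N_{s+1}}$. In round $s=m+l-1$, where $1\le l\le m-1$, party $l$ will map its space into $\mathbb C$. Just before that round the total space is $R\otimes A_l\otimes B_l$. Here $A_l$ is the space of party $l$, of dimension at least $qD_l$, and $B_l$ is the space of the parties $j>l$, of dimension $D_l$. Let $\mathcal M_l$ be the nonempty compact set of unit vectors in this space whose marginal on $R\otimes B_l$ is maximally mixed.

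Let $\Gamma_1,\dots,\Gamma_{2m-2}$ be independent Gaussian maps with the domains and ranges of these rounds. Define $f_{2m-2}:=0$ and, recursively,
$$f_{s-1}(\Phi):=\mathbb Ef_s(\Gamma_s\Phi)+\begin{cases}0,&s<m,\\ \frac1m\,\mathrm{dist}(\Phi,\mathcal M_{s-m+1}),&s\ge m.\end{cases}$$
By (11), all $f_s$ are $1$-Lipschitz.

2\. We show that $f_0(\Psi)\le\varepsilon_0$. With $\Phi_l:=\Gamma_{m+l-2}\cdots\Gamma_1\Psi$ we have
$$f_0(\Psi)=\frac1m\sum_{l=1}^{m-1}\mathbb E\,\mathrm{dist}(\Phi_l,\mathcal M_l).$$
Fix $l$ and put $d:=qD_l$. Let $\omega$ be the unnormalized marginal of $\Phi_l$ on $R\otimes B_l$, with eigenvalues $\lambda_1,\dots,\lambda_d$. Replacing all Schmidt coefficients of $\Phi_l$ by $d^{-1/2}$ gives
$$\mathrm{dist}(\Phi_l,\mathcal M_l)^2\le\sum_i(\sqrt{\lambda_i}-d^{-1/2})^2\le d\sum_i(\lambda_i-1/d)^2 .$$
Since $\mathbb E\,\mathrm{tr}\,\omega=1$, the mean of the right hand side is $d\,\mathbb E\,\mathrm{tr}\,\omega^2-1$.

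Now $\mathrm{tr}\,\omega^2$ is the expectation in $\Phi_l^{\otimes2}$ of the swap on $R\otimes B_l$. By (10), averaging over a Gaussian map with $N$ rows pulls $\mathbf 1$ back to $\mathbf 1+\Lambda/N$, and $\Lambda$ back to $\Lambda+\mathbf 1/N$. With the convention $1/N_1:=0$, it follows that $\mathbb E\,\mathrm{tr}\,\omega^2$ is the expectation in $\Psi^{\otimes2}$ of
$$\Lambda_R\otimes\bigotimes_{j<l}(1+1/N_j)(\mathbf 1+\Lambda_j)\otimes(\mathbf 1+\Lambda_l/N_l)\otimes\bigotimes_{j>l}(\mathbf 1/N_j+\Lambda_j).$$

Take out the scalar $\prod_{j<l}(1+1/N_j)\le(1+1/M)^m$, and expand the rest according to the set $I$ of parties that carry a swap. The empty set contributes $1/d$. The full set contributes $1/N_l\le1/(Md)$. Any other set has a coefficient at most one, multiplied by the purity of $\Psi$ on $R$ and $I$. This purity equals $\mathrm{tr}\,[\pi_{I^c}^2]$, so by (13) these sets together contribute at most $1/(Md)$. Hence
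$$d\,\mathbb E\,\mathrm{tr}\,\omega^2-1\le(1+1/M)^{m+2}-1\le4m/M\le\varepsilon_0^2 .$$
Thus $\mathbb E\,\mathrm{dist}(\Phi_l,\mathcal M_l)\le\varepsilon_0$ for every $l$, which proves the claim.

3\. We construct the protocol inductively so that, after round $s$, the normalized state $\Phi$ at every node is balanced and satisfies $f_s(\Phi)\le\varepsilon_s$. For $s=0$ this is step 2.

Given such a state $\Phi$ after round $s-1$, we apply Lemma 3 with $f=f_s$ and $\varepsilon=\varepsilon_s$. Condition (b) holds because
$$\mathbb Ef_s(\Gamma_s\Phi)\le f_{s-1}(\Phi)\le\varepsilon_s^{31}.$$
If $s<m$, then $N\ge M\ge\varepsilon_s^{-60}$, so (a) follows from $\|\cdot\|_2\le\|\cdot\|_1$.

If $s=m+l-1$, there is a $\Phi'\in\mathcal M_l$ within distance $\beta:=m\varepsilon_s^{31}$ of $\Phi$. Let $h$ be Hermitian with $\|h\|_1=1$. The operator $T_{\Phi'}(h)$ has the same nonzero singular values as $h\otimes\mathbf 1_{B_l}/(qD_l)$. Since $D_l\ge M$,
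$$\|T_{\Phi'}(h)\|_1=\frac1q,\qquad \|T_{\Phi'}(h)\|_2\le\frac1{q\sqrt{D_l}}\le\frac{\varepsilon_0}q .$$
Furthermore $\|T_\Phi(h)-T_{\Phi'}(h)\|_1\le2\beta\le1/(2q)$. Therefore
$$\frac{\|T_\Phi(h)\|_2}{\|T_\Phi(h)\|_1}\le2\varepsilon_0+4q\beta\le6mq\,\varepsilon_s^{31}\le\varepsilon_s^{30},$$
which is (a) with $N=1$. In both cases Lemma 3 supplies the instrument for round $s$.

At a leaf with accumulated operator $L$, the vector $L\Psi$ is a multiple of a balanced vector. This means that the vectors $Lw_j$ are orthogonal and of equal length, so $L|_V$ is a multiple of an isometry. $\square$

*Proof (Theorem 3).* Take $c_m$ from Proposition 1. Let $V$ be the sum of the supports of the $\rho_i^{\otimes n}$, with projector $P$ and dimension $q$.

1\. Let $U_i$ be an isometry onto the support of $\rho_i^{\otimes n}$, and let $U:=(U_1,\dots,U_r)$. The diagonal blocks of $U^*U$ are identities, and the other blocks have norm at most $\kappa^n$. By (3), $U^*U\ge\frac12\mathbf 1$. Hence
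$$q=\sum_i(\mathrm{tr}\,P_i)^n,\qquad 2\le q\le rk^n,\qquad P\le2UU^*=2\sum_iP_i^{\otimes n}.$$
Thus $\pi:=P/q$ is bounded above by twice a convex combination of the $\pi_i^{\otimes n}$. Partial traces preserve this inequality, and $\|\cdot\|_2$ is monotone on positive operators. For each nonempty proper set $I$ of parties, the triangle inequality and (3) give
$$\mathrm{tr}\,[\pi_I^2]\le4\theta^n\le(rk^n)^{-c_m}\le q^{-c_m}.$$

2\. Run the protocol of Proposition 1. At a leaf $x$ the accumulated operator restricted to $V$ equals $\sqrt{t_x}\,J_x$, where $J_x$ is an isometry from $V$ into the space of party $m$ and $\sum_xt_x=1$.

Given a POVM $\{E_j\}$, party $m$ measures the operators $J_xPE_jPJ_x^*$, with $\mathbf 1-J_xJ_x^*$ added to any one of them. For every state $\rho$ supported on $V$, outcome $j$ has probability
$$\sum_xt_x\,\mathrm{tr}\,[\rho E_j]=\mathrm{tr}\,[\rho E_j].$$
This applies to each $\rho_i^{\otimes n}$. Choosing for $\{E_j\}$ a test of minimal error gives $\mathrm{Err}_n^{\rm LOCC}=\mathrm{Err}^*_n$. $\square$
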